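# Szegő polynomials and near-minimax semi-iterative methods for the Drazin-inverse solution of singular linear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Let a singular matrix have index at most $a$, and let its nonzero eigenvalues lie in a known elliptic region $\Omega$, possibly a segment, that excludes the origin. We construct a semi-iterative method for the Drazin-inverse solution whose residual polynomials have maximum norm on $\Omega$ less than 14 times the minimum allowed by the index constraints. This holds for every degree, every $a$ and every such $\Omega$. The method carries four vectors and needs one matrix-vector product per step. If $\Omega$ is a fixed nondegenerate ellipse, or a fixed segment on a ray from the origin, the factor tends to 1 whenever the minimum tends to 0, even if $a$ varies. We also determine the minimum up to an absolute constant. The uniform bound, though not the short recursion, extends to convex sets with the constant 22, and to Jordan regions of bounded boundary rotation with a constant depending on the region.

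*Mathematics Subject Classification:* 15A09, 30E10, 42C05, 65F10

## 1 Introduction

We are concerned with the Drazin-inverse solution $A^{\rm D}b$ of a possibly inconsistent system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{N\times N}$ is singular. We suppose that an integer $a\ge{\rm ind}(A)\ge1$ is known, together with a compact set $\Omega$ that contains the nonzero eigenvalues of $A$ but not the origin. Arithmetic is exact throughout.

The residual polynomials suited to this problem form the class

$$\Pi_m^0=\{p:\ \deg p\le m,\ p(0)=1,\ p'(0)=\dots=p^{(a)}(0)=0\}.$$

The benchmark for $m$ steps is therefore

$$E_m=\min_{p\in\Pi_m^0}\|p\|_\Omega,\qquad \|p\|_\Omega=\max_{\lambda\in\Omega}|p(\lambda)|. \tag{1.2}$$

Our aim is to find the size of $E_m$, and to attain it up to a constant by a short recursion, with no restriction on the relative sizes of $m$ and $a$.

The general theory of semi-iterative methods for (1.1) is due to Eiermann, Marek and Niethammer [EMN]. For $a=1$ and a real interval, the asymptotic form of $E_m$ goes back to Bernstein, and asymptotically optimal polynomials were given by Eiermann and Starke [ES] and by Hanke and Hochbruck [HH]. Climent, Neumann and Sidi [CNS] extended the method of [HH] to arbitrary index.

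For ellipses, Sidi and Kanevsky [SK] obtained 4-term recursions for every index. Their sharpest result, Theorem 5.2 of [SK], concerns the Drazin–Chebyshev acceleration (DCA). It states that $\|p_m\|_\Omega=O(m^a\kappa^m)$ for fixed $a$ and $\Omega$, where $\kappa$ is the convergence factor of $\Omega$. The implied constant matters. We show in Sect. 6 that DCA misses $E_m$ by a factor that is exponential in $a$ and, already for $a=1$, unbounded as $\Omega$ varies. The adaptive method DGMRES, which uses long recursions, is analyzed in [Si] and [GKS].

Two other lines of work are close to ours. For nonsingular systems ($a=0$) and convex $\Omega$, Faber polynomials are optimal up to an absolute constant; see Beckermann [B]. When $a$ is proportional to $m$, (1.2) is a problem on incomplete polynomials. The critical ratio $a/m$ for approximation by such polynomials is known from Saff and Varga [SV] for intervals and from Pritsker and Varga [PV] for plane domains. We know of no earlier estimate of $E_m$, and no earlier method, that is sharp up to a constant uniformly in $m$, $a$ and $\Omega$.

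To describe our results, put

$$M=(a+1)\frac{1+\kappa}{1-\kappa},\qquad \Big(\frac{w-\kappa}{1-\kappa w}\Big)^{a+1}=\sum_{j\ge0}\theta_jw^j,\qquad \tau_m=\sum_{j>m}\theta_j=1-\sum_{j\le m}\theta_j. \tag{1.3}$$

For every ellipse we construct $p_m\in\Pi_m^0$ such that

$$\|p_m\|_\Omega\le5e\,E_m\quad(m\ge0),\qquad \frac{\tau_m}{e}\le E_m\le\|p_m\|_\Omega\le5\tau_m\quad(m\ge\lfloor M\rfloor-1).$$

This is Theorem 5.4. With other constants, it also covers regions that lie in no half-plane excluding the origin. Theorem 5.6 shows that, for a fixed set of this kind, $E_m$ falls from near 1 to near 0 within $O(a^{1/3})$ steps of $m=M$. It also gives $\|p_m\|_\Omega/E_m\to1$ beyond that window, for regions with analytic boundary and for segments on a ray from the origin. On ellipses the method carries one vector more than DCA. On real intervals it carries the same number.

Section 2 fixes the notation. The polynomials are constructed in Sect. 3, and the recursion is derived in Sect. 4. Section 5 contains the convergence analysis, and Sect. 6 the comparison with DCA.

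## 2 General background and motivation

Let $r_0=b-Ax_0$. A polynomial $p_m\in\Pi_m^0$ defines the iterate

$$x_m=x_0+q_{m-1}(A)r_0,\qquad q_{m-1}(\lambda)=\frac{1-p_m(\lambda)}{\lambda}. \tag{2.1}$$

Let $\tilde x_0$ be the component of $x_0$ in $\mathcal N(A^a)$ along $\mathcal R(A^a)$, and put $x_*=A^{\rm D}b+\tilde x_0$. Thus $x_*=A^{\rm D}b$ if $x_0=0$. If $\hat A$ is the restriction of $A$ to $\mathcal R(A^a)$, then by [CNS, Theorem 4.1]

$$x_m-x_*=p_m(\hat A)(x_0-x_*). \tag{2.2}$$

The number $E_m$ limits adaptive methods as well. Let $p^*$ be extremal in (1.2). By the characterization of best approximations in [RS], there are finitely many points $\lambda_i\in\Omega$ with $|p^*(\lambda_i)|=E_m$, and positive weights $\omega_i$ of sum 1, for which $p^*$ is orthogonal to $p-p^*$ for all $p\in\Pi_m^0$. Take $\hat A={\rm diag}(\lambda_i)$ and $x_0-x_*=(\sqrt{\omega_i})$. Then every choice of $p_m\in\Pi_m^0$ leaves a Euclidean error of at least $E_m\|x_0-x_*\|$.

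From now on, $\Omega$ is compact and connected, has more than one point and a connected complement, and excludes 0. Let $\Psi(w)=Cw+O(1)$ map $|w|>1$ conformally onto the complement of $\Omega$. We choose the argument of $C$ so that

$$\Psi(1/\kappa)=0,\qquad 0<\kappa<1.$$

This defines $\kappa$. The Faber polynomials $F_j$ are given by

$$\log\frac{\Psi(w)-\lambda}{Cw}=-\sum_{j\ge1}\frac{F_j(\lambda)}{j}\,w^{-j},\qquad \lambda\in\Omega,\ |w|>1. \tag{2.3}$$

Let $\nu$ be the least constant such that

$$\Big\|2g_0+\sum_{j\ge1}g_jF_j\Big\|_\Omega\le\nu\max_{|w|\le1}|g(w)| \tag{2.4}$$

for all $g=\sum g_jw^j$ analytic on the closed unit disc. Clearly $\nu\ge2$. **We assume throughout that $\nu<\infty$.**

This assumption says that the Faber operator is bounded. It holds for Jordan regions of bounded boundary rotation, in particular for those with piecewise $C^2$ boundary [G, Chap. I, §6]. For convex $\Omega$ we have $\nu=2$, because for each $\lambda\in\Omega$ there is a probability measure $\mu_\lambda$ on the unit circle with $F_j(\lambda)=2\int w^j\,d\mu_\lambda$ for $j\ge1$; see [KP].

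By an *ellipse* we mean a closed elliptic region, discs and segments included. If it has center $c$, foci $c\pm f$ and sum of semi-axes $\rho$, then

$$\Psi(w)=c+C(w+w')=\lambda_*(1-\kappa w)(1-\kappa w'),\qquad w'=\delta/w. \tag{2.5}$$

Here $\lambda_*$ is the root of larger modulus of $\lambda^2-c\lambda+f^2/4=0$, and

$$\kappa=\frac{\rho}{2|\lambda_*|},\qquad C=-\kappa\lambda_*,\qquad \delta=\frac{f^2}{4C^2},\qquad|\delta|\le1.$$

Thus $\kappa$ is the ratio $\rho/\rho_0$ of [SK]. The ellipse is nondegenerate if $|\delta|<1$. For a segment on a ray from the origin, $\delta=1$.

## 3 Construction of the residual polynomials

We first construct a polynomial on the unit disc and then carry its zeros to the $\lambda$-plane. In addition to (1.3), write

$$n=a+1,\qquad m_0=\lfloor M\rfloor-1\ge a,\qquad D(w)=(1-\kappa w)^n,\qquad B(w)=\frac{(w-\kappa)^n}{D(w)}.$$

For $j\ge1$ put

$$V_j=\frac{(1-\kappa)^2}{\kappa}\Big(1-\frac Mj\Big).$$

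For $j>M$, let $\zeta_j\in(\kappa,1)$ be the solution of $\zeta_j+\zeta_j^{-1}=2+V_j$. These numbers decrease to $\kappa$.

The partial fraction expansion of $B$ shows that

$$\theta_j=\kappa^jS(j)\qquad(j\ge1), \tag{3.1}$$

where $S$ is a real polynomial of degree $a$ with leading coefficient $(\kappa^{-1}-\kappa)^n/a!$. Comparing coefficients in $(w-\kappa)(1-\kappa w)B'=n(1-\kappa^2)B$, we find that $d_j=j\theta_j$ satisfies

$$d_{j+1}+d_{j-1}=(2+V_j)d_j\qquad(j\ge1). \tag{3.2}$$

**Lemma 3.1** *For every integer $j>M$ we have $0<d_j\le\zeta_jd_{j-1}$. In particular, $\theta_{m_0+1}>\theta_{m_0+2}>\dots>0$.*

*Proof.* Fix $j>M$. Since $\zeta_j>\kappa$, (3.1) gives $0<d_l\le\zeta_jd_{l-1}$ for all large $l$. If this holds at $l+1$, and $l\ge j$, then $d_l>0$ and

$$d_{l-1}=(2+V_l)d_l-d_{l+1}\ge(2+V_j-\zeta_j)d_l=d_l/\zeta_j.$$

Backward induction completes the proof. □

Let $\langle g\rangle$ denote the mean of $g$ over the unit circle. Let $\Phi_k$ be the monic orthogonal polynomials for the inner product $\langle g\bar h|D|^2\rangle$. They have real coefficients. Put $\Phi_k^*(w)=w^k\Phi_k(1/w)$ and $h_k=\langle|\Phi_kD|^2\rangle$.

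We use two standard facts [Sz, Chap. 11]. First, $\Phi_k^*/h_k$ is the unique polynomial $g$ of degree at most $k$ for which $\langle gw^{-j}|D|^2\rangle$ is 1 for $j=0$ and 0 for $1\le j\le k$. Second,

$$\Phi_{k+1}=w\Phi_k+\alpha_k\Phi_k^*,\qquad \Phi_{k+1}^*=\Phi_k^*+\alpha_kw\Phi_k,\qquad h_{k+1}=(1-\alpha_k^2)h_k, \tag{3.3}$$

where $\alpha_k=-\langle w\Phi_k|D|^2\rangle/h_k$.

Set

$$\Gamma=5\ \text{ if $\Omega$ is an ellipse},\qquad \Gamma=4\nu\ \text{ otherwise}.$$

We call $m$ *active* if $m>m_0$ and $\tau_m\le1/\Gamma$. For all other $m$ we take $p_m=1$. For active $m$, with $k=m-n$, define

$$\varepsilon_m=\frac{\tau_m}{1+\zeta_{m+1}},\qquad \gamma_m=\zeta_{m+1}\varepsilon_m,\qquad Q_m=\frac{D\,(\Phi_k^*+\gamma_m\Phi_k)}{h_k},\qquad P_m=1-Q_m. \tag{3.4}$$

The term $\gamma_m\Phi_k$ serves to make $|P_m|$ nearly constant on the circle, in the spirit of Carathéodory–Fejér approximation [T]. We also write

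$$\chi(w)=w^{-m}B(w),\qquad t(w)=\sum_{i\ge1}\theta_{m+i}w^i.$$

**Theorem 3.2** *Let $m$ be active and $\tau=\tau_m$. Then*

$$|P_m-\bar\chi\,(t-\gamma_m)|\le\frac{3\tau^2}{2(1-\tau)}\quad(|w|=1),\qquad |P_m|\le\frac{3\tau}{2(1-\tau)}\le\frac38\quad(|w|\le1). \tag{3.5}$$

*Proof.* We use a discrete Marchenko equation, as in Geronimo and Case [GC]. Identify a real sequence $(u_i)_{i\ge1}\in\ell^1$ with the function $\sum u_iw^i$ on the circle. Define

$$(Hu)_j=\sum_{i\ge1}\theta_{m+i+j}u_i.$$

The part of $\bar\chi u$ with negative powers is $\overline{Hu}$, and the part of $\chi\bar u$ with positive powers is $Hu$. By Lemma 3.1, $\|t\|_{\ell^1}=\tau$ and $\|H\|_{\ell^1\to\ell^1}\le\tau<1$. We may therefore put

$$u=(I-H^2)^{-1}t,\qquad v=Hu,\qquad G=1-\bar\chi u+\bar v.$$

Then $G$ contains no negative powers. Also, $\chi G=\chi-u+\chi\bar v$ contains no positive powers, since $t-u+H^2u=0$.

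On the circle, $\chi=w^{-k}\bar D/D$, so that $G/D=w^k\chi G/\bar D$. The left side has only powers $\ge0$ and the right side only powers $\le k$. Hence $G/D$ is a polynomial of degree at most $k$.

Let $g=w^jD$ with $0\le j\le k$. Then $\langle\bar v\bar g\rangle=0$. Moreover $\langle\bar\chi u\bar g\rangle=0$, because $\chi g=w^{j-k}\bar D$ has no positive powers. Thus $\langle G\bar g\rangle=g(0)$, and the characterization of $\Phi_k^*$ gives $G=D\Phi_k^*/h_k$. It follows that $D\Phi_k/h_k=\bar\chi\bar G$ on the circle.

The Neumann series gives

$$|1-G-\bar\chi t|\le\|u-t\|_{\ell^1}+\|v\|_{\ell^1}\le\frac{\tau^3+\tau^2}{1-\tau^2}=\frac{\tau^2}{1-\tau},$$

and so $|1-G|\le\tau/(1-\tau)$. Finally,

$$P_m-\bar\chi(t-\gamma_m)=(1-G-\bar\chi t)+\gamma_m\bar\chi(1-\bar G).$$

Since $\gamma_m\le\tau/2$, this proves the first estimate. The second follows from $|t-\gamma_m|\le3\tau/2$, the maximum principle and $\tau\le1/5$. □

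By (3.5), the zeros $w_i$ of $Q_m$ lie in $|w|>1$. Counting them with multiplicity, we define for active $m$

$$p_m(\lambda)=1-Q_m(0)^2\prod_i\frac{\Psi(w_i)-\lambda}{Cw_i}. \tag{3.6}$$

**Theorem 3.3** *For active $m$, we have $p_m\in\Pi_m^0$ and $\|p_m\|_\Omega\le\Gamma\tau_m$. If $\Omega$ is an ellipse, then*

$$p_m(\Psi(w))=1-Q_m(w)Q_m(w'). \tag{3.7}$$

*Proof.* There are at most $m$ zeros $w_i$, and at least $n$ of them equal $1/\kappa$. Hence $p_m\in\Pi_m^0$.

Let $\eta=\max_{|w|\le1}|P_m|$. For an ellipse,

$$\frac{\Psi(w_i)-\Psi(w)}{Cw_i}=\Big(1-\frac w{w_i}\Big)\Big(1-\frac{w'}{w_i}\Big),$$

which proves (3.7). Every boundary point of $\Omega$ is $\Psi(w)$ with $|w|=1$ and $|w'|\le1$. Therefore

$$\|p_m\|_\Omega\le\eta(2+\eta)\le\tfrac{15}8\cdot\tfrac{19}8\,\tau_m<5\tau_m.$$

For any $\Omega$, write $\log Q_m=\sum l_jw^j$, using the principal branch on the closed disc. Then $l_j=-j^{-1}\sum_iw_i^{-j}$ for $j\ge1$, and (2.3) gives

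$$1-p_m=\exp\Big(2l_0+\sum_{j\ge1}l_jF_j\Big)\quad\text{on }\Omega. \tag{3.8}$$

If $\Gamma=4\nu$, then $\tau_m\le1/(4\nu)\le1/8$, so $\eta\le\frac{12}7\tau_m$ and $\nu\eta\le\frac37$. By (2.4) and Bernoulli's inequality,

$$\|p_m\|_\Omega\le(1-\eta)^{-\nu}-1\le\frac{\nu\eta}{1-\nu\eta}\le3\nu\tau_m.\qquad\Box$$

## 4 The Drazin–Szegő acceleration (DSA)

In this section $\Omega$ is an ellipse. Put $s=w+w'=(\lambda-c)/C$ and

$$X_k=\Phi_k^*(w)\Phi_k^*(w'),\qquad U_k=\Phi_k(w)\Phi_k^*(w')+\Phi_k^*(w)\Phi_k(w'),$$

$$Y_k=\Phi_k(w)\Phi_k(w'),\qquad W_k=w\Phi_k(w)\Phi_k^*(w')+w'\Phi_k^*(w)\Phi_k(w').$$

**Theorem 4.1** *These four functions are polynomials in $\lambda$. They satisfy $X_0=Y_0=1$, $U_0=2$, $W_0=s$ and*

$$\begin{aligned}
X_{k+1}&=X_k+\alpha_kW_k+\alpha_k^2\delta Y_k,\\
Y_{k+1}&=\delta Y_k+\alpha_kW_k+\alpha_k^2X_k,\\
U_{k+1}&=(1+\alpha_k^2)W_k+2\alpha_k(X_k+\delta Y_k),\\
W_{k+1}&=s\,[W_k+\alpha_k(X_k+\delta Y_k)]-(1-\alpha_k^2)\delta U_k.
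\end{aligned} \tag{4.1}$$

*For active $m=n+k$,*

$$x_m=x_0+h_k^{-2}\lambda_*^{-n}\,(X_k+\gamma_mU_k+\gamma_m^2Y_k)(A)\,A^ar_0. \tag{4.2}$$

*Proof.* Multiply the relations (3.3) at $w$ by those at $w'$. The identities $ww'=\delta$, $w^2=sw-\delta$ and $w'^2=sw'-\delta$ give (4.1), and hence the first assertion. By (2.5), $D(w)D(w')=(\lambda/\lambda_*)^n$. Substituting (3.4) in (3.7), and the result in (2.1), gives (4.2). □

**Algorithm 4.1 (DSA)**

*Step 1.* Compute $r_0$ and $u=\lambda_*^{-n}A^ar_0$. Set the vectors $X=Y=u$, $U=2u$ and $W=(A-cI)u/C$.

*Step 2.* For $k=0,1,\dots$, with $m=n+k$:

1. If $m$ is active, the current iterate is $x_m=x_0+h_k^{-2}(X+\gamma_mU+\gamma_m^2Y)$. Otherwise it is $x_0$.
2. Compute $\alpha_k$ and $h_{k+1}$ from (3.3).
3. Update the four vectors by (4.1), with $s$ replaced by $(A-cI)/C$.

Each step contains one multiplication by $A$, and $x_m$ need only be formed when it is wanted. The scalars $\alpha_k$, $h_k$, $\tau_m$ and $\gamma_m$ depend only on $a$ and $\kappa$. They require no quadrature, since $|D|^2$ is a trigonometric polynomial. If $\delta=1$, then $X_k=Y_k$ and three vectors suffice.

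## 5 Convergence analysis

### 5.1 Bounds for every degree

Our lower bounds rest on the usual duality argument for Carathéodory–Fejér problems.

**Lemma 5.1** *Let $m\ge0$, and let $\phi(w)=\sum_{i\ge1}\phi_iw^{-i}$ be analytic for $|w|\ge1$. Then*

$$\Big|\sum_{i\ge1}\phi_i\theta_{m+i}\Big|=|\langle\chi\phi\rangle|\le E_m\langle|\phi|\rangle. \tag{5.1}$$

*In particular,*

$$E_m\ge(1-z^2)\sum_{i\ge1}iz^{i-1}\theta_{m+i}\qquad(0<z<1). \tag{5.2}$$

*Proof.* For $p\in\Pi_m^0$, the zero of $1-p\circ\Psi$ at $1/\kappa$ cancels the pole of $\chi$. Hence $(1-p\circ\Psi)\chi\phi$ is analytic in $|w|>1$ and vanishes at infinity. Thus $\chi\phi$ and $(p\circ\Psi)\chi\phi$ have the same mean on $|w|=R$ for $1<R<1/\kappa$. Letting $R\downarrow1$ gives (5.1). For (5.2), take $\phi=(1-z^2)w^{-1}(1-z/w)^{-2}$, which has $\langle|\phi|\rangle=1$. □

We next need the shape of the sequence $\theta_j$. Its asymptotics for fixed $\kappa$, including an Airy transition at $j=M$, are known; see [BFZ]. Here we require inequalities that hold for all values of the parameters.

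**Lemma 5.2** *The zeros of $S$ are real, simple and greater than 1. Let $\xi$ be the largest, and $J=\lfloor\xi\rfloor$. Then $\theta_J\le0$ and $1\le J\le m_0$. For $j>J$, the ratios $\beta_j=\tau_j/\tau_{j-1}$ lie in $(0,1)$, are nonincreasing, and satisfy $\beta_j\le\theta_{j+1}/\theta_j$.*

*Proof.* Since $B$ has a zero of order $a+1$ at $\kappa$, we have $\sum_{j\ge1}j^l\kappa^{2j}S(j)=0$ for $1\le l\le a$. So $S$ is an orthogonal (Meixner) polynomial for the masses $j\kappa^{2j}$ at $j=1,2,\dots$. Its zeros $\xi_i$ are therefore simple and lie in $(1,\infty)$, and an integer lies strictly between any two of them [Sz, §§3.3, 3.41]. It follows that $S(J)\le0$, and Lemma 3.1 gives $J\le m_0$.

For $j>J$, the ratio

$$\frac{\theta_{j+1}}{\theta_j}=\kappa\prod_i\Big(1+\frac1{j-\xi_i}\Big)$$

is positive and decreasing. Hence $\tau_j\le(\theta_{j+1}/\theta_j)\tau_{j-1}$. For the same reason, $1/(1-\beta_j)=\sum_{i\ge0}\theta_{j+i}/\theta_j$ is decreasing. □

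**Lemma 5.3** *For all $a\ge1$ and $0<\kappa<1$, we have $\tau_{m_0}>1/5$.*

*Proof.* Put $\ell=m_0+1=\lfloor M\rfloor$, $\beta=\beta_\ell$ and $\mu=\beta/(1-\beta)$. Let $\varrho=\theta_{\ell+1}/\theta_\ell$, so that $\beta\le\varrho<1$.

We first locate $\xi$. Since $V_{\ell+1}>0$, (3.2) gives $d_\ell+d_{\ell+2}\ge2d_{\ell+1}$. As $\theta_\ell\ge\theta_{\ell+2}$, this implies $\theta_\ell+\theta_{\ell+2}\ge2\theta_{\ell+1}$. Using $\xi<\ell$, we obtain

$$1-\Big(\frac1\varrho-1\Big)^2\le\frac{\theta_\ell\theta_{\ell+2}}{\theta_{\ell+1}^2}=\prod_i\Big(1-\frac1{(\ell+1-\xi_i)^2}\Big)\le1-\frac1{(\ell+1-\xi)^2}.$$

Thus $\ell+1-\xi\ge\varrho/(1-\varrho)\ge\mu$. Every integer $i$ with $0\le i<\mu$ therefore satisfies $m_0-i\ge J-1\ge0$. Lemma 5.2, together with $\tau_{J-1}\le\tau_J$, now gives

$$\tau_{m_0-i}\le\tau_{m_0}\beta^{-i}\le\tau_{m_0}e^{i/\mu}\qquad(0\le i<\mu). \tag{5.3}$$

Next, $\sum_{j\ge0}\tau_jw^j=(1-B(w))/(1-w)$, so $\sum\tau_j=B'(1)=M$. For $w=e^{{\rm i}x}$ we have $|B|=1$, and hence

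$$\Big|\frac{1-B}{1-w}\Big|^2=\sum_{j\ge1}\theta_j\frac{1-\cos jx}{1-\cos x}.$$

Taking means gives $\sum\tau_j^2=\sum j\theta_j=M$ as well. Consequently,

$$\sum_{j=0}^{\ell-1}(1-\tau_j)^2=\ell-M+\sum_{j\ge\ell}(2\tau_j-\tau_j^2)\le2\sum_{j\ge\ell}\tau_j\le2\mu\tau_{m_0}. \tag{5.4}$$

Suppose that $\tau_{m_0}\le1/5$. The right side of (5.4) is then at most $0.4\mu$. By (5.3), monotonicity and the Cauchy–Schwarz inequality, the left side is at least

$$\sum_{0\le i<\mu}\Big(1-\frac{e^{i/\mu}}5\Big)^2\ge\mu\int_0^1\Big(1-\frac{e^x}5\Big)^2dx\ge\mu\Big(1-\frac{e-1}5\Big)^2>0.43\mu.$$

This is a contradiction. □

We can now prove the main result.

**Theorem 5.4** *Let $\Omega$ be as in Sect. 2, and let $a\ge1$. Then*

$$\frac1{5e}<E_m\le1\quad(m\le m_0),\qquad \frac{\tau_m}e\le E_m\le\|p_m\|_\Omega\le\Gamma\tau_m\quad(m\ge m_0). \tag{5.5}$$

*Consequently,*

$$\|p_m\|_\Omega\le e\,\Gamma E_m\qquad\text{for all }m\ge0. \tag{5.6}$$

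*The factor $e\Gamma$ is less than 14 for ellipses, less than 22 for convex sets, and less than $11\nu$ in general.*

*Proof.* Let $m\ge m_0$. Put $y_i=\tau_{m+i}/\tau_m$ and $\mu=\sum_{i\ge1}y_i$. Lemma 5.2 gives $y_{i+j}\le y_iy_j$. Therefore

$$\sum_{i\ge1}i\theta_{m+i}=\tau_m(1+\mu),\qquad \sum_{i\ge1}i(i-1)\theta_{m+i}=2\tau_m\sum_{i\ge1}\sum_{j\ge0}y_{i+j}\le2\tau_m\mu(1+\mu).$$

Apply Jensen's inequality in (5.2), with weights proportional to $i\theta_{m+i}$. This gives

$$E_m\ge(1-z^2)(1+\mu)z^{2\mu}\tau_m.$$

The choice $z^2=\mu/(1+\mu)$ yields $E_m\ge(1+1/\mu)^{-\mu}\tau_m\ge\tau_m/e$. Since $E_m$ is nonincreasing, Lemma 5.3 now proves the first part of (5.5).

For active $m$, the upper bound is Theorem 3.3. For the remaining $m\ge m_0$ we have $\tau_m>1/\Gamma$, by definition or by Lemma 5.3, so that $\|p_m\|_\Omega=1<\Gamma\tau_m$. Finally, (5.6) follows from (5.5), because $\Gamma\ge5$ and $p_m=1$ for $m\le m_0$. □

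### 5.2 The transition and the exact constant

For $m>m_0$, we measure the distance from the threshold by

$$\sigma_m=(m+1-M)(1-\zeta_{m+1}).$$

**Lemma 5.5** *Let $m>m_0$, $\zeta=\zeta_{m+1}$ and $\sigma=\sigma_m$. Then*

$$\sum_{i\ge1}\big|\theta_{m+i}-\tau_m(1-\zeta)\zeta^{i-1}\big|\le\frac{2\tau_m}\sigma,\qquad \tau_m\le e^{1-\sigma/3}. \tag{5.7}$$

*If $\sigma\ge2$, then also $\tau_m\ge\frac15e^{-3\sigma/\kappa}$.*

*Proof.* Put $\ell=m+1$, $y_i=d_{\ell+i}/d_\ell$ and $z_i=\zeta^i-y_i$. Then $z_0=0$, and $z_i\ge0$ by Lemma 3.1. From (3.2), for $i\ge1$,

$$(2+V_\ell)z_i-z_{i+1}-z_{i-1}=(V_{\ell+i}-V_\ell)y_i=\frac{V_\ell M}{\ell-M}\,\frac{iy_i}{\ell+i}.$$

The left sides sum to $z_1+V_\ell\sum z_i$. Hence

$$\sum_{i\ge1}z_i\le\frac M{\ell-M}\sum_{i\ge1}\frac{iy_i}{\ell+i}.$$

Since $y_i-\theta_{\ell+i}/\theta_\ell=iy_i/(\ell+i)$, it follows that

$$\frac1{1-\zeta}-\frac{\tau_m}{\theta_\ell}\le\frac\ell{\ell-M}\sum_{i\ge1}\frac{iy_i}{\ell+i}\le\frac{\zeta}{(\ell-M)(1-\zeta)^2}.$$

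That is,

$$(1-\zeta)\tau_m/\theta_\ell\ge1-\zeta/\sigma. \tag{5.8}$$

As $\theta_{\ell+i}\le\zeta^i\theta_\ell$, we obtain $(1-\zeta)\zeta^i\ge(1-1/\sigma)\theta_{\ell+i}/\tau_m$ for $i\ge0$. The sequences $(1-\zeta)\zeta^i$ and $\theta_{\ell+i}/\tau_m$ both have sum 1. Their $\ell^1$ distance is thus at most $2/\sigma$, which is the first estimate in (5.7).

By (5.5), $\tau_{m_0}\le e$. Lemmas 3.1 and 5.2 give $\beta_j\le\zeta_{j+1}$ for $j>m_0$, so

$$\tau_m\le e\prod_{M<j\le\ell}\zeta_j.$$

At least $(\ell-M)/2$ of these indices satisfy $j\ge(M+\ell)/2$. For them,

$$(1-\zeta_j)^2=\zeta_jV_j\ge\zeta V_\ell/2=(1-\zeta)^2/2.$$

The product is therefore at most $\exp(-\sigma/(2\sqrt2))\le e^{-\sigma/3}$.

Finally, let $\sigma\ge2$. Then (5.8) gives $\beta_\ell=1-\theta_\ell/\tau_m\ge\zeta/(2-\zeta)\ge\zeta^2$. Also $m-m_0\le\ell-M+1\le\frac32(\ell-M)$. By Lemmas 5.2 and 5.3,

$$\tau_m\ge\tfrac15\beta_\ell^{\,m-m_0}\ge\tfrac15\zeta^{3(\ell-M)}\ge\tfrac15e^{-3\sigma/\kappa}.\qquad\Box$$

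**Theorem 5.6** *Fix $\Omega$ as in Sect. 2. Consider any sequence of pairs $(a,m)$, with $a\ge1$ bounded or not, and put $\Delta=(m-M)/a^{1/3}$.*

(i) *$E_m\to0$ if and only if $\Delta\to+\infty$. If $\Delta\to-\infty$, then $E_m\to1$.*

(ii) *Suppose that $\Omega$ is bounded by an analytic Jordan curve, for instance a nondegenerate ellipse. If $E_m\to0$, then $\|p_m\|_\Omega\sim E_m\sim\varepsilon_m$.*

(iii) *Suppose that $\Omega$ is a segment on a ray from the origin. If $E_m\to0$, then $\|p_m\|_\Omega\sim E_m\sim2\varepsilon_m$.*

*Proof.* (i) For $m>m_0$,

$$\sigma_m^2=\zeta_{m+1}\frac{(1-\kappa)^2}\kappa\,\frac{(m+1-M)^3}{m+1}. \tag{5.9}$$

Here $\kappa<\zeta_{m+1}<1$, and $M/a$ lies between positive constants. So $\Delta\to+\infty$ implies $\sigma_m\to\infty$. Then $\tau_m\to0$ by (5.7), and $E_m\to0$ by (5.5).

Conversely, suppose that $\Delta\le K$ along a subsequence, and put $m'=\lceil M+Ka^{1/3}\rceil$. If $K$ is taken large enough, (5.9) shows that $\sigma_{m'}$ is at least 2 and bounded. Hence $E_m\ge E_{m'}\ge\tau_{m'}/e$ stays away from 0, by Lemma 5.5.

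Now let $\Delta\to-\infty$ and put $l=\lfloor M\rfloor-m$, so that $l/a^{1/3}\to\infty$. Let $K_l(w)=\sum_{|j|<l}(1-|j|/l)w^j$ be the Fejér kernel. With $\phi=w^{-l}K_l$, (5.1) gives

$$E_m\ge\big|\langle K_l\,w^{-\lfloor M\rfloor}B\rangle\big|.$$

The derivative of $\arg B(e^{{\rm i}x})$ is $n(1-\kappa^2)/|1-\kappa e^{{\rm i}x}|^2=M+O(ax^2)$. For $0<\eta<1$, it follows that $w^{-\lfloor M\rfloor}B=1+O(\eta)$ on the arc $|x|\le\eta a^{-1/3}$. The mass of $K_l$ outside this arc is $O(a^{1/3}/(\eta l))=o(1)$. Since $\eta$ is arbitrary, $E_m\to1$.

For (ii) and (iii), we now know that $\sigma_m\to\infty$ and $\tau_m\to0$, so that $m$ is eventually active. Write $\zeta=\zeta_{m+1}$ and $g(w)=(w-\zeta)/(1-\zeta w)$, and note that $\tau_m/2\le\varepsilon_m\le\tau_m$. We have

$$\frac{\tau_m(1-\zeta)w}{1-\zeta w}-\gamma_m=\varepsilon_mg(w).$$

Hence (3.5) and (5.7) give, uniformly on the circle,

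$$P_m=\varepsilon_m\big(\bar\chi g+o(1)\big). \tag{5.10}$$

(ii) Take $z=\zeta$ in (5.2). The multipliers $(1-\zeta^2)i\zeta^{i-1}$ are at most 1, being Fourier coefficients of a function with $\langle|\phi|\rangle=1$. So (5.7) gives

$$E_m\ge\varepsilon_m-2\tau_m/\sigma_m=(1-o(1))\varepsilon_m.$$

For the upper bound we use (3.8). On the circle, $\log Q_m=-\varepsilon_m(\bar\chi g+o(1))$, so $l_j=O(\varepsilon_m)$ uniformly in $j$. For fixed $j\ge0$, the $j$th Fourier coefficient of $\bar\chi g$ is $\sum_{i\ge0}g_i\theta_{m+i-j}$, where $|g_i|\le1$. Its modulus is eventually at most $\tau_{m-j-1}$. This tends to 0, because $\Delta$ still tends to $+\infty$ when $m$ is replaced by $m-j-1$. Thus $l_j=o(\varepsilon_m)$ for each fixed $j$.

For an analytic boundary, it is classical that $F_j(\Psi(w))=w^j+O(\vartheta^j)$ uniformly on $|w|=1$, with some $\vartheta<1$; see [G]. (For an ellipse the remainder is $(\delta/w)^j$.) By dominated convergence,

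$$2l_0+\sum_{j\ge1}l_jF_j(\Psi(w))=\log Q_m(w)+o(\varepsilon_m)$$

uniformly on the circle. Now (3.8) and the maximum principle give $\|p_m\|_\Omega\le(1+o(1))\varepsilon_m$.

(iii) After a rotation, $\Omega$ is a positive interval and $\delta=1$. It is traversed monotonically by $\Psi(e^{{\rm i}x})$ for $0\le x\le\pi$. Write $\bar\chi g=e^{{\rm i}\psi(x)}$, with $\psi$ continuous and $\psi(0)=0$. This function has winding number $m-n+1$ and real coefficients, so $\psi(\pi)=(m-n+1)\pi$. By (3.7) and (5.10),

$$p_m(\Psi(e^{{\rm i}x}))=2\,{\rm Re}\,P_m-|P_m|^2=2\varepsilon_m\big(\cos\psi(x)+o(1)\big).$$

Hence $\|p_m\|_\Omega\sim2\varepsilon_m$, and $p_m$ alternates in sign at $m-n+2$ points where its modulus is uniformly $(2+o(1))\varepsilon_m$.

Suppose that some $p\in\Pi_m^0$ had smaller modulus than $p_m$ at all these points. Taking real parts, we may assume that $p$ is real. Then $(p_m-p)/\lambda^n$ would have degree at most $m-n$ and at least $m-n+1$ sign changes, which is impossible. So $E_m\ge(2-o(1))\varepsilon_m$. □

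*Remark.* For fixed $a$ and $m\to\infty$, (3.1) gives

$$\varepsilon_m\sim\frac{(\kappa^{-1}-\kappa)^a}{a!}\,m^a\kappa^m. \tag{5.11}$$

For $a=1$, part (iii) thus recovers the known asymptotics on an interval [ES, HH]. We have not determined the limit of $\|p_m\|_\Omega/E_m$ for regions with corners, or for segments that are not on a ray from the origin. The bound (5.6) applies to them all the same.

**Corollary 5.7** *Let $\Omega$ be as in Sect. 2. If the numerical range of $\hat A$ lies in $\Omega$, then in the Euclidean norm*

$$\|x_m-x_*\|\le(1+\sqrt2)\,e\,\Gamma E_m\,\|x_0-x_*\|\qquad\text{for all }m\ge0.$$

*If $\Omega$ is a nondegenerate ellipse containing the eigenvalues of $\hat A$, and $\hat k$ is the size of the largest Jordan block of $\hat A$, then for fixed $A$ and $a$*

$$x_m-x_*=O\big(m^{a+\hat k-1}\kappa^m\big)\qquad(m\to\infty).$$

*Proof.* By [CP], $\|p(\hat A)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $\hat A$. With (2.2) and (5.6), this gives the first assertion.

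For the second, $|p_m(\Psi(w))|\le|w|^m\|p_m\|_\Omega$ for $|w|\ge1$, and the image of $|w|=1+1/m$ is at distance at least ${\rm const}/m$ from $\Omega$. Cauchy's estimate gives $\|p_m^{(j)}\|_\Omega=O(m^j\|p_m\|_\Omega)$. Now use the Jordan form in (2.2), together with Theorem 5.6(ii) and (5.11). □

The corresponding exponent in [SK] is $a+2(\hat k-1)$. The standard argument just used lowers it for DCA too.

## 6 An example: comparison with DCA

Fix $a$ and an ellipse with $0<|\delta|<1$ or $\delta=1$. The residual polynomial $p_m^{\rm DCA}$ of [SK] is $\lambda^n$ times the remainder, after degree $m-n$, of the Chebyshev expansion of $\lambda^{-n}$. In the variables (2.5), this expansion reads

$$\Big(\frac\lambda{\lambda_*}\Big)^{-n}=c_0+\sum_{k\ge1}c_k(w^k+w'^k),\qquad c_k\sim\frac{k^a\kappa^k}{a!\,(1-\kappa^2\delta)^n}.$$

The asymptotic form of $c_k$ comes from the pole at $w=1/\kappa$. Summing the tail, we find uniformly on $|w|=1$

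$$p_m^{\rm DCA}(\lambda)=\Big(\frac\lambda{\lambda_*}\Big)^nc_{m-a}\Big[\frac{w^{m-a}}{1-\kappa w}+\frac{w'^{\,m-a}}{1-\kappa w'}+o(1)\Big].$$

If $|\delta|<1$, the second term in the brackets tends to 0. If $\delta=1$, the two contributions have equal moduli, which are largest at $w=-1$, and there they coincide. In both cases, Theorem 5.6 and (5.11) give

$$R_a:=\lim_{m\to\infty}\frac{\|p_m^{\rm DCA}\|_\Omega}{E_m}=\max_{|z|=1}\Big|\frac{1-\kappa z}{1-\kappa^2}\Big|^a\,\Big|\frac{1-\kappa\delta z}{1-\kappa^2\delta}\Big|^{a+1}.$$

The product of the two fractions is a nonconstant polynomial that equals 1 at $z=\kappa$. Its maximum modulus on the circle therefore exceeds 1, and $R_a$ grows exponentially with $a$. For DSA the corresponding limit is 1.

For $\Omega=[1,K]$ with $K>1$, we have $\kappa=(\sqrt K-1)/(\sqrt K+1)$, and so

$$M=(a+1)\sqrt K,\qquad R_a=\Big(\frac{\sqrt K+1}2\Big)^{2a+1}.$$

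Take $K=100$ and $a=2$. By Theorem 5.4, no polynomial in $\Pi_m^0$ with $m\le29$ has norm below $1/(5e)$ on $\Omega$. As $m\to\infty$, the norm of the DCA polynomial exceeds that of the DSA polynomial by the factor $5.5^5\approx5033$. Both methods carry three vectors here and use one multiplication by $A$ per step.
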